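# Representable hyperplane intersections of symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subspace reduction regularizes a conic problem by intersecting its cone with hyperplanes. It is usable when each intersection can be rewritten over a cone of the original class without adding variables, which Friberg showed is always possible for a single second-order cone. Here the hyperplanes with this property are determined for every symmetric cone. Apart from faces, and ignoring factors on which the normal vanishes, there are two families in the dual form and exactly three further cases in the primal form. If variables may be added, the intersection is a linear image of a symmetric cone exactly when the normal is semidefinite on each simple factor or has rank two. The least dimension needed is found for products of real semidefinite cones. For subspaces of any codimension, the dual form is characterized on products of second-order cones, while both forms are co-NP-hard to decide on the product of a second-order cone and a semidefinite cone.

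*Keywords:* Facial reduction; subspace intersection; symmetric cones; second-order cones; semidefinite optimization.

## 1. Introduction

Let $K$ be a symmetric cone in an $n$-dimensional Euclidean space $V$, for instance a product of half-lines $\mathbb R_+$, second-order cones $\mathcal Q^m$ and real semidefinite cones $\mathcal S^r_+$. A linear map $A$ and vectors $b,c$ define the problems

$$\inf\{\langle c,x\rangle : Ax=b,\ x\in K\},\tag{P}$$

$$\sup\{b^Ty : c-A^Ty=s,\ s\in K\}.\tag{D}$$

Facial reduction [4] repairs failures of strong duality by replacing $K$ with a face containing all feasible $x$, or all feasible $s$. Friberg [8] observed that one may instead replace $K$ with $K\cap z^\perp$ for any homogeneous equation implied by the linear constraints. Such normals $z$ are found by linear algebra, but the intersection must then be expressed through cones that a solver accepts. The main theorem of [8] does this for all $z$ when $K$ is one second-order cone. Cartesian products, and cones of other types, were left open.

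This paper settles both questions for the class of symmetric cones. Theorem 1 decides, from the signs of the eigenvalues of $z$ on each simple factor, whether $K\cap z^\perp$ is representable in (P), in (D), or in (P) with the size restriction of [8] removed. All representations are explicit, and they have least dimension for products of real semidefinite cones. Theorem 2 treats subspaces of any codimension in (D), under a hypothesis that can always be arranged for products of second-order cones. Theorem 3 shows that the problem for general subspaces is co-NP-hard.

The closest work after [8] is that of Averkov [2], building on Fawzi [7]. It shows that a five-dimensional slice of $\mathcal S^3_+$ is second-order cone representable exactly when its normal is singular. That slice is then a linear image of $\mathcal Q^3\times\mathcal Q^3$, by an identity credited there to Glineur, Saunderson and Parrilo, and it is one of the three exceptional cases below. Németh and Németh [16] studied a different, metric property of hyperplanes and excluded it in simple algebras of rank at least three. Without the size restriction, the question in (P) is whether the dual of the intersection is spectrahedral. Other families of such doubly spectrahedral sets appear in [14, 18].

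## 2. Preliminaries

The data of (P) play no further role, and their symbols are reused. The cone $K$ is the set of squares of a Euclidean Jordan algebra $V$ with identity $e$ and inner product $\operatorname{tr}(x\circ y)$. It is a product of simple cones $K_i\subseteq V_i$, and the components $z_i$ of $z\in V$ are called *blocks*. Every $z$ has a spectral decomposition $\sum_k\lambda_kc_k$ over a Jordan frame, and its *rank* is the number of nonzero $\lambda_k$. It is *semidefinite* if $z\in K\cup-K$, and *indefinite* otherwise. The following facts are standard [6]; for the third, see also [9].

**(J1)** The map $P(y)x=2y\circ(y\circ x)-y^2\circ x$ is self-adjoint and sends $K$ into $K$, bijectively if $y$ is invertible. Multiplication by an idempotent $c$ has orthogonal eigenspaces $V(c,1)$, $V(c,\frac12)$ and $V(c,0)$, and $P(c)$ is the orthogonal projection onto the first. The faces of $K$ are the symmetric cones $K_c$ of the subalgebras $V(c,1)$, and $K\cap c^\perp=K_{e-c}$.

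**(J2)** In a simple algebra of rank $r$, the spaces $V_{kl}=V(c_k,\frac12)\cap V(c_l,\frac12)$, $k\ne l$, have a common dimension $d\ge1$, and $\dim V=r+d\binom r2$. If $d=1$, which is the convention for $r=1$, then $K\cong\mathcal S^r_+$. Nonzero faces are simple, and those of rank two are isomorphic to $\mathcal Q^{d+2}$. The determinant is an irreducible polynomial of degree $r$. If $r=3$, two distinct faces of rank two meet in a ray.

**(J3)** If $c$ is primitive and $\beta c+w+x_0\in K$, where $\beta>0$, $w\in V(c,\frac12)$ and $x_0\in V(c,0)$, then the Schur complement $x_0-\beta^{-1}P(w)c$ lies in $K_{e-c}$.

An intersection of subalgebras is a subalgebra, and hence is spanned by its squares. Faces of a symmetric cone therefore satisfy

$$\operatorname{span}F\cap\operatorname{span}F'=\operatorname{span}(F\cap F').\tag{1}$$

If two members $c_1,c_2$ of a frame lie in the same simple factor, there is $w\in V_{12}$ with $w^2=c_1+c_2$. Then

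$$c(\theta)=\tfrac12\big(c_1+c_2+\cos\theta\,(c_1-c_2)+\sin\theta\,w\big)\tag{2}$$

is a primitive idempotent orthogonal to $c(\theta+\pi)$. Direct calculation gives $\langle c_1-c_2,c(\theta)\rangle=\cos\theta$ and $c_1-c_2\in V(c(\pm\frac\pi2),\frac12)$.

Dimensions of nonconvex sets are semialgebraic dimensions. The common zeros of two nonproportional irreducible polynomials have codimension at least two.

## 3. Representational conditions

The following is [8, Definition 1] for the class of symmetric cones, stated for any subspace $L$. As in [8], factors $\{0\}$ are permitted.

**Definition 1.** *The cone $C=K\cap L$ is representable in* (P) *if $C=H\hat K$, and representable in* (D) *if $C=\{s:H^Ts\in\hat K\}$, for some linear map $H:\mathbb R^k\to V$ with $k\le n$ and some product $\hat K\subseteq\mathbb R^k$ of symmetric cones and factors $\{0\}$.*

Both conditions are governed by one invariant.

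**Definition 2.** *A cover of a closed pointed cone $C$ is a symmetric cone $\hat K$ together with a linear map $H$ on $\operatorname{span}\hat K$ such that $H\hat K=C$. The excess $\varepsilon(C)$ is the least value of $\dim\ker H=\dim\hat K-\dim C$ over all covers, or $\infty$ if there is none.*

Thus $\varepsilon(C)=0$ means that $C$ is linearly isomorphic to a symmetric cone, possibly of dimension zero.

**Proposition 1.** *The cone $C=K\cap L$ is representable in* (P) *if and only if $\varepsilon(C)\le n-\dim C$. It is representable in* (D) *if and only if $\varepsilon(C)=0$.*

*Proof.* The first claim follows by dropping the factors $\{0\}$. In (D), pointedness of $C$ makes $H^T$ injective, and $k\le n$ makes it bijective, so $C\cong\hat K$. Conversely, an isomorphism from $C$ to a symmetric cone can be extended by coordinates on $C^\perp$, which are constrained to $\{0\}$. □

Given a cover and a face $F$ of $C$, write $\hat F=\hat K\cap H^{-1}F$. This is a face of $\hat K$, and $H\hat F=F$.

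**Proposition 2.** *Let $F$ and $F'$ be faces of a closed pointed cone $C$. Then*

1. *$\varepsilon(C)\ge\varepsilon(F)$;*
2. *$\varepsilon(C)\ge\dim(\operatorname{span}F\cap\operatorname{span}F')-\dim(F\cap F')$.*

*Proof.* Fix a cover. Restricting $H$ to $\operatorname{span}\hat F$ proves statement 1. For statement 2, let

$$W=\{(x,x')\in\operatorname{span}\hat F\times\operatorname{span}\hat F':Hx=Hx'\},$$

and let $W_0$ consist of its pairs with $x=x'$. The map $(x,x')\mapsto x-x'$ embeds $W/W_0$ in $\ker H$. The map $(x,x')\mapsto Hx$ sends $W$ onto $\operatorname{span}F\cap\operatorname{span}F'$, and by (1) it sends $W_0$ into $\operatorname{span}(F\cap F')$. Comparing dimensions gives the claim. □

A cover is *reduced* if $\hat K\cap\ker H=\{0\}$.

**Proposition 3.** *Every cover restricts to a reduced cover on a face of $\hat K$.*

*Proof.* Since $C$ is pointed, $\hat K\cap\ker H$ is a face $\hat K_c$, and $C^*$ spans the ambient space. As $H^TC^*\subseteq\hat K\cap c^\perp=\hat K_{e-c}$, it follows that $H=HP(e-c)$. Hence $C=H\hat K_{e-c}$, and this cover is reduced. □

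The next bound adapts the familiar comparison between the boundary of a spectrahedron and its determinant [11]. A *sheet* of $C^*$ is the image of a connected real analytic manifold under an analytic map that sends some nonempty open set into $\partial C^*$. Recall that $\operatorname{int}C^*$ consists of the functionals positive on $C\setminus\{0\}$.

**Proposition 4.** *Suppose $C$ has a cover $\hat K$.*

1. *No sheet of $C^*$ meets $\operatorname{int}C^*$.*
2. *Suppose a line meeting $\operatorname{int}C^*$ contains disjoint sets of sizes $N_1,\dots,N_m$, each set lying in a sheet. Then $\dim\hat K\ge\sum_\alpha\binom{N_\alpha+1}2$, and some simple factor of $\hat K$ has rank at least $\max_\alpha N_\alpha$.*

*Proof.* By Proposition 3, assume the cover is reduced. Then $H^T$ sends $\operatorname{int}C^*$ into $\operatorname{int}\hat K$ and $\partial C^*$ into $\partial\hat K$. Let $\rho_k$ be the rank of the $k$th simple factor of $\hat K$, and let $f_k(u)$ be the determinant of the $k$th block of $H^Tu$. Each $f_k$ is positive on $\operatorname{int}C^*$, and their product vanishes on $\partial C^*$.

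By analytic continuation the product vanishes on every sheet. Analytic functions on a connected manifold form an integral domain, so for each sheet a single $f_k$ vanishes on all of it. This proves statement 1.

Assign each set in statement 2 to such an $f_k$. On the line, $f_k$ is a nonzero polynomial of degree at most $\rho_k$. Thus $\rho_k$ is at least the sum of the sizes assigned to it. By (J2), the factor has dimension at least $\binom{\rho_k+1}2$, and this expression is superadditive in $\rho_k$. □

## 4. Existence of covers

Let $C=K\cap z^\perp$. A semidefinite $z$ exposes a face, which has excess zero. An indefinite $z$ gives $\dim C=n-1$, so representability in (P) means $\varepsilon(C)\le1$.

Factors on which $z$ vanishes are also factors of $C$. They do not affect the excess, by Proposition 2-(1) and by taking products of covers. Moreover, $C\cong K\cap(P(y)z)^\perp$ for invertible $y$, which allows each nonzero eigenvalue to be replaced by its sign.

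*In Sections 4 and 5, $z$ is therefore indefinite, has no zero block, and has eigenvalues in $\{0,\pm1\}$.* For $K=\mathcal Q^m$, this normalization recovers $C\cong\mathcal Q^{m-1}$ from [8].

**Proposition 5.** *If $z$ has an indefinite block and rank at least three, then $C$ has no cover.*

*Proof.* After changing the sign of $z$ if necessary, its frame contains $c_1,c_2,c_3$ with eigenvalues $1,-1,-1$, where $c_1$ and $c_2$ lie in the same simple factor. Consider the face

$$F=\{x\in K_{c_1+c_2+c_3}:\langle c_1-c_2-c_3,x\rangle=0\}$$

of $C$. The curve (2) lies in $K\subseteq F^*$. When $\cos\theta<0$, the point $c(\theta+\pi)-\cos\theta\,c_3$ is a nonzero element of $F$ orthogonal to $c(\theta)$. The curve is therefore a sheet of $F^*$.

However, $c(0)=c_1$, and $2\langle c_1,x\rangle=\operatorname{tr}x>0$ on $F\setminus\{0\}$. The sheet thus meets $\operatorname{int}F^*$. Propositions 4-(1) and 2-(1) give the claim. □

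Two situations remain. In the first, every block is semidefinite, and $z$ is called *split*. Write

$$K=K^+\times K^-,\qquad z=(a,-b),\qquad a\in K^+,\quad b\in K^-,$$

where $K^+=\prod_{i\in I}K_i$ and $K^-=\prod_{j\in J}K_j$.

For each factor choose a linear map $\Lambda_k:V_k\to\mathcal S^{m_k}$ with $\Lambda_k^T\mathcal S^{m_k}_+=K_k$. For a real semidefinite factor, take the identity. Otherwise, let $\Lambda_ku$ be the matrix of $y\mapsto u\circ y$ in an orthonormal basis, so that $\Lambda_k^T(yy^T)=y^2$. The matrices $A_i=\Lambda_ia_i$ and $B_j=\Lambda_jb_j$ are positive semidefinite. Put

$$N_{ij}=m_im_j-(m_i-\operatorname{rank}A_i)(m_j-\operatorname{rank}B_j).\tag{3}$$

The following construction is a matrix form of Fourier–Motzkin elimination, with Kronecker sums in place of sums of inequalities.

**Proposition 6.** *If $z$ is split, then $C$ is covered by $\prod_{i\in I,\,j\in J}\mathcal S^{N_{ij}}_+$.*

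*Proof.* Define $H$ on $\prod_{i,j}\mathcal S^{m_im_j}$ through its adjoint,

$$(H^Tu)_{ij}=\Lambda_iu_i\otimes B_j+A_i\otimes\Lambda_ju_j.\tag{4}$$

Then $H^Tz=0$, and the matrices (4) are positive semidefinite for $u\in K$. Hence $C_0=H\prod_{i,j}\mathcal S^{m_im_j}_+$ is contained in $C$.

Given $(x,y)\in K^+\times K^-$, choose $X_i,Y_j\succeq0$ with $\Lambda_i^TX_i=x_i$ and $\Lambda_j^TY_j=y_j$. By (4),

$$H\big((X_i\otimes Y_j)_{ij}\big)=\big(\langle b,y\rangle x,\ \langle a,x\rangle y\big)\in C_0.\tag{5}$$

Now let $(x,y)\in C$, so that $\langle a,x\rangle=\langle b,y\rangle$. If this value is positive, (5) gives $(x,y)\in C_0$. If it is zero, applying (5) to $(x,e)$ and $(e,y)$ shows that $(x,0)$ and $(0,y)$ lie in $C_0$. Thus $C_0=C$.

Finally, every matrix (4) annihilates $\ker A_i\otimes\ker B_j$. Compressing to the orthogonal complement, of dimension $N_{ij}$, leaves the image unchanged. □

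In the second situation, $K$ is simple and $z=c_1-c_2$. Here one Cholesky step suffices, as in the theories of chordal sparsity [1] and homogeneous cones [5].

**Proposition 7.** *Let $K$ be simple with parameters $r,d$, let $z=c_1-c_2$, and put $c=c(\frac\pi2)$. Then $C$ is covered by $\mathcal S_+^{d(r-1)}\times K_{e-c}$.*

*Proof.* Recall that $z\in V(c,\frac12)$. The space

$$U=\mathbb Rc\oplus\big(V(c,\tfrac12)\cap z^\perp\big)$$

has dimension $d(r-1)$. Since $P(y)c$ is quadratic in $y\in U$, there is a linear map with $H(yy^T,x_0)=P(y)c+x_0$ for $x_0\in V(c,0)$. For $y=\beta c+v\in U$,

$$P(y)c=\beta^2c+\beta v+P(v)c,\qquad P(v)c\in V(c,0).$$

This point lies in $C$, and $K_{e-c}\subseteq C$, so the image is contained in $C$.

Conversely, decompose $x\in C$ as $\beta c+v+x_0$ along the eigenspaces of $c$. Then $v\perp z$. If $\beta=0$, then $x\in K_{e-c}$. Otherwise

$$x=\beta^{-1}P(\beta c+v)c+\big(x_0-\beta^{-1}P(v)c\big),$$

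which lies in the image by (J3). □

## 5. Sizes of covers

For real semidefinite factors, including $\mathbb R_+=\mathcal S^1_+$ and $\mathcal Q^3\cong\mathcal S^2_+$, neither construction can be made smaller, even by using other symmetric cones.

**Proposition 8.** *Suppose $K=\prod_k\mathcal S^{r_k}_+$.*

1. *Let $z$ be split, with blocks of ranks $p_k$, so that $N_{ij}=r_ir_j-(r_i-p_i)(r_j-p_j)$. The least dimension of a cover is $\sum_{i,j}\binom{N_{ij}+1}2$. Every cover has a simple factor of rank at least $\max N_{ij}$.*
2. *Let $K=\mathcal S^r_+$ and $\operatorname{rank}z=2$. The least dimension of a cover is $r(r-1)$, so $\varepsilon(C)=\binom{r-1}2$.*

*Proof.* Propositions 6 and 7 give the upper bounds. The lower bounds will follow from Proposition 4-(2). Note that the singular matrices in $\mathcal S^m$ are parametrized by $G^TDG$, with $G\in\mathbb R^{(m-1)\times m}$ and $D\in\mathcal S^{m-1}$.

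*Statement 1.* Call $(i,j,t)\in I\times J\times\mathbb R$ a *witness* for $u\in V$ if

$$\det(u_i+tz_i)=\det(u_j+tz_j)=0.$$

Let $Z_{ij}$ be the set of points having a witness with indices $i,j$. Parametrize it by $u=s-tz$, where $s_k=G_k^TD_kG_k$ for $k=i,j$ and the other blocks of $s$ are free.

On the open set where $D_i$, $D_j$ and the free blocks are positive definite, $u\in C^*$. Take nonzero $\xi\in\ker G_i$ and $\eta\in\ker G_j$. Since $\xi^Tz_i\xi\ge0\ge\eta^Tz_j\eta$, some nonzero nonnegative combination of $\xi\xi^T$ in block $i$ and $\eta\eta^T$ in block $j$ lies in $C$. It is orthogonal to $u$, so $u\in\partial C^*$. Thus $Z_{ij}$ is a sheet.

The set $\Sigma$ of points with two different witnesses $(i,j,t)$ and $(i',j',t')$ has codimension at least two, for the following reasons.

- If $t=t'$, at least three different blocks are singular. For fixed $t$ this has codimension at least three, and there is one parameter.
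- If $t\ne t'$, the irreducible polynomials $\det(u_k+tz_k)$ and $\det(u_k+t'z_k)$ are not proportional. Indeed, at $u_k=\lambda\mathrm I$ both are monic in $\lambda$, with next coefficients $t\operatorname{tr}z_k\ne t'\operatorname{tr}z_k$. For fixed $t,t'$ the four equations thus have codimension at least four, and there are two parameters.

Consequently $\Sigma+\mathbb Re$ has empty interior.

Take $z$ diagonal and $u$ a generic diagonal point. Each equation $\det(u_k+\tau\mathrm I+tz_k)=0$ describes $r_k$ lines in the $(\tau,t)$-plane. All these lines are distinct, and no three are concurrent. A line from block $i$ crosses a line from block $j$ unless both belong to zero eigenvalues of $z$. The two equations therefore have $N_{ij}$ common solutions with nonsingular Jacobian.

By the implicit function theorem, these solutions persist under small perturbations of $u$ in $V$. Choose a perturbation outside $\Sigma+\mathbb Re$. Then all the solutions, over all pairs $i,j$, have different values of $\tau$. The line $u+\mathbb Re$ thus contains disjoint subsets of the sheets $Z_{ij}$ of sizes $N_{ij}$. It also meets $\operatorname{int}K\subseteq\operatorname{int}C^*$, as required.

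*Statement 2.* By congruence, take $z=E_{12}+E_{21}$ and $c=E_{11}$ in Proposition 7. Then $C$ is the sum of the two faces of $\mathcal S^r_+$ with zero first row and zero second row, respectively. Hence

$$C^*=\{u:u^{(1)}\succeq0,\ u^{(2)}\succeq0\},$$

where $u^{(k)}$ is $u$ with row and column $k$ deleted.

Each set $\{\det u^{(k)}=0\}$ is a sheet. To see this, put $u^{(k)}=G^TDG$, leave row $k$ free, and use the nonempty open set where $D\succ0$ and $u^{(3-k)}\succ0$. The two determinants are irreducible and nonproportional. A generic line $u+\mathbb R\mathrm I$ therefore avoids their common zeros, and it meets each sheet in $r-1$ distinct points. This gives the bound $2\binom r2$. □

The remaining simple cones require a different argument.

**Proposition 9.** *If $K$ is simple with $r\ge3$ and $d\ge2$, and $z=c_1-c_2$, then $\varepsilon(C)\ge2$.*

*Proof.* By Proposition 2-(1), assume $r=3$. The idea is that $C$ has intersecting second-order faces of different dimensions, which is impossible in a symmetric cone.

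The faces $F_\pm=K_{e-c(\pm\pi/2)}\cong\mathcal Q^{d+2}$ lie in $z^\perp$, and $F_+\cap F_-=\mathbb R_+c_3$. Choose a primitive idempotent $c_2'\in V(c_1,0)$ other than $c_2$ and $c_3$, and put

$$G_1=K_{c_1+c_2}\cap z^\perp,\qquad G_2=K_{c_1+c_2'}\cap z^\perp.$$

The functional $z$ is positive at $c_1$ and negative at $c_2$ and $c_2'$, so $G_1\cong G_2\cong\mathcal Q^{d+1}$. The two rank-two faces of $K$ used here meet in $\mathbb R_+c_1$, so $G_1\cap G_2=\{0\}$. By (J2), each $G_k$ has a nonzero point in common with each of $F_\pm$.

Suppose there is a reduced cover with $\dim\ker H\le1$. Call a face $F$ of $C$ *faithful* if $H$ is injective on $\operatorname{span}\hat F$. If two faces are unfaithful, both spans contain the line $\ker H$, and by (1) their intersection is unfaithful. Since $\{0\}$ is faithful, some $G\in\{G_1,G_2\}$ is faithful.

Next, some face $\tilde F$ of $\hat K$ is mapped isomorphically onto $F_+$ or $F_-$. This is clear if either is faithful. Otherwise $\mathbb R_+c_3$ is unfaithful, so $\hat F_+$ has a two-dimensional face, and $\dim\hat F_+=d+3$. Simple cones have no two-dimensional faces. Hence $\hat F_+=\tilde F\times\tilde F'$ with both factors nonzero.

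Every extreme ray of $F_+$ lies in $H\tilde F$ or in $H\tilde F'$. The boundary of $\mathcal Q^{d+2}$ is not contained in two proper subspaces, so one image, say $H\tilde F$, spans $\operatorname{span}F_+$. It follows that $\dim\tilde F=d+2$, that $H$ is injective on its span, and that $\tilde F'$ is a ray. The closed cone $H\tilde F$ contains all extreme rays of $F_+$ with at most one exception, and therefore equals $F_+$.

The faces $\tilde F\cong\mathcal Q^{d+2}$ and $\hat G\cong\mathcal Q^{d+1}$ share a nonzero point, because $\hat G$ is the full preimage of $G$. Both are simple, since $d\ge2$, so they lie in one simple factor of $\hat K$. They have rank two and different dimensions, contradicting (J2). □

## 6. All hyperplane intersections of symmetric cones

The classification can now be assembled. By the opening of Section 4, the assumptions on $z$ only set aside faces and factors that do not affect the answer.

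**Theorem 1.** *Let $K$ be a symmetric cone, let $z$ be indefinite with no zero block, and put $C=K\cap z^\perp$. Up to isomorphism, the following hold.*

1. *$C$ is representable in* (D) *if and only if*
   - (a) *$K=\mathcal Q^m$ with $m\ge3$; or*
   - (b) *$K=K'\times\mathbb R_+$, and $z$ or $-z$ lies in $K'\times(-\mathbb R_+)$.*
2. *$C$ is representable in* (P) *if and only if* (a), (b) *or one of the following holds:*
   - (c) *$K=\mathbb R^4_+$, and $z$ has two positive and two negative entries;*
   - (d) *$K=\mathcal Q^3\times\mathcal Q^3$, and $z$ or $-z$ lies in $\partial\mathcal Q^3\times(-\partial\mathcal Q^3)$;*
   - (e) *$K=\mathcal S^3_+$, and $z$ is singular.*
3. *$C$ is a linear image of a symmetric cone, of unrestricted dimension, if and only if every block of $z$ is semidefinite or $z$ has rank two. For products of real semidefinite cones, the least such dimension is given by Proposition 8.*

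*Proof.* Statement 3 follows from Propositions 5–8. By Proposition 1, it remains to show that the excess is zero exactly in (a) and (b), and one exactly in (c)–(e). Normalize $z$ and assume the excess is finite.

If $z$ is not split, then $K$ is simple and $z$ has rank two. For $r=2$, the intersection is a second-order cone, which is case (a). For $r\ge3$, Propositions 8-(2) and 9 give excess one in case (e), and at least two otherwise.

Let $z=(a,-b)$ be split. If $K^-=\mathbb R_+$, then $C=\{(x,\langle a,x\rangle):x\in K^+\}\cong K^+$. The same applies with the two sides exchanged, and this is case (b).

Assume now that $K^+$ and $K^-$ both have dimension at least two. There are distinct primitive idempotents $y_1,y_2\in K^-$ with $\langle b,y_k\rangle>0$, taken from two different factors or from a curve (2). Consider the faces

$$F_k=(K^+\times\mathbb R_+y_k)\cap z^\perp=\Big\{\Big(x,\frac{\langle a,x\rangle}{\langle b,y_k\rangle}y_k\Big):x\in K^+\Big\}.$$

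Their spans meet in $(\operatorname{span}K^+\cap a^\perp)\times\{0\}$, while $F_1\cap F_2=(K^+\cap a^\perp)\times\{0\}$. Proposition 2-(2) gives

$$\varepsilon(C)+1\ \ge\ \sum_{i\in I}\big(\dim K_i-\dim(K_i\cap a_i^\perp)\big).\tag{6}$$

A factor with parameters $r,d$ and a block of rank $p\ge1$ contributes

$$p+d\Big[\binom r2-\binom{r-p}2\Big]\ \ge\ p+d(r-1).$$

This contribution is one for a half-line, two for $\mathcal S^2_+$ with $p=1$, and at least three otherwise. Hence $\varepsilon(C)\ge1$. Equality requires either $K^+=\mathbb R^2_+$, or $K^+=\mathcal S^2_+$ with $a$ of rank one. The same holds for $K^-$ and $b$. Proposition 8-(1) evaluates the three remaining combinations:

| $K$ | Least dimension of a cover | $\dim C$ | Excess |
|---|---|---|---|
| $\mathbb R^2_+\times\mathbb R^2_+$ | 4 | 3 | 1 |
| $\mathcal S^2_+\times\mathcal S^2_+$ | 6 | 5 | 1 |
| $\mathbb R^2_+\times\mathcal S^2_+$ | 6 | 4 | 2 |

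The first two are (c) and (d). □

The three exceptional maps are individually familiar; the theorem shows that there are no further cases. In (c), a nonnegative $2\times2$ matrix is sent to its row and column sums. In (d), a matrix in $\mathcal S^3_+$ is sent to two overlapping principal $2\times2$ submatrices, as in semidefinite completion [10]. In (e), two such submatrices are added [1, 2].

It follows that second-order cones are the only nonpolyhedral symmetric cones for which every hyperplane is usable.

**Corollary 1.** *All hyperplane intersections of a symmetric cone $K$ are representable in* (D)*, respectively* (P)*, if and only if $K$ is a second-order cone or an orthant of dimension at most three, respectively four. For every other nonpolyhedral $K$, a nonempty open set of normals gives intersections with no cover.*

*Proof.* For orthants, read off (b) and (c). Second-order cones are covered by (a). Any other $K$ has rank at least three and a simple factor of rank at least two. Proposition 5 then applies to all invertible $z$ that are indefinite on this factor. □

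The answer for solvers that accept only second-order cones also follows.

**Corollary 2.** *Let $K$ be a product of second-order cones, and let $z$ be as in Theorem 1. Then $C$ is a linear image of a product of second-order cones if and only if $K$ is simple, or $z$ is split and one of $K^\pm$ is an orthant.*

*Proof.* The simple case is (a). If $K^-=\mathbb R^q_+$ and $b=(1,\dots,1)$, the map

$$(x^1,\dots,x^q)\mapsto\Big(\sum_jx^j,\ \langle a,x^1\rangle,\dots,\langle a,x^q\rangle\Big)$$

sends $(K^+)^q$ onto $C$. A preimage of $(x,y)$ is obtained by dividing $x$ in proportion to the entries of $y$, or arbitrarily if $y=0$.

Conversely, suppose $K$ is not simple and such a cover exists. Then $z$ is split by Theorem 1. If both $K^\pm$ have a simple factor of rank two, pass to the face of $C$ supported on two such factors. Project each factor orthogonally onto a three-dimensional subspace containing its identity and its block of $z$. The result is a split intersection of $\mathcal S^2_+\times\mathcal S^2_+$, still covered by a product of second-order cones. Since (3) is at least three here, this contradicts Proposition 8-(1). □

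### 6.1. Multiple intersections

Several equations can be representable together when no single step is. For example, the diagonal of $\mathcal Q^4\times\mathcal Q^4$ is symmetric, although Theorem 1 excludes every hyperplane containing it. The following result extends case (b) to any codimension.

**Theorem 2.** *Suppose the subspace $L$ meets $\operatorname{int}K$ and projects onto each simple factor $V_i$. Then $K\cap L$ is representable in* (D) *if and only if*

$$L=\Big\{x\in V:x_j=\sum_{i\in I}\Phi_{ji}x_i\ \text{ for all }j\notin I\Big\}\tag{7}$$

*for some set $I$ of factors and linear maps with $\Phi_{ji}K_i\subseteq K_j$.*

*Proof.* Under (7), $K\cap L\cong\prod_{i\in I}K_i$.

Conversely, suppose $C=K\cap L$ is symmetric, with simple factors $C_\alpha$ and corresponding projections $\pi_\alpha$ on $L=\operatorname{span}C$. The polynomials $g_\alpha(x)=\det(\pi_\alpha x)$ and $f_i(x)=\det x_i$ are irreducible on $L$, the latter by surjectivity. The product of the $f_i$ vanishes on the boundary of $C$ in $L$. This boundary contains a subset of $\{g_\alpha=0\}$ of codimension one in $L$. Hence $g_\alpha$ is proportional to some $f_{i(\alpha)}$.

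Take the connected component of $\{g_\alpha\ne0\}$ containing $L\cap\operatorname{int}K$. Its closure has the two descriptions

$$\{x\in L:\pi_\alpha x\in C_\alpha\}=\{x\in L:x_{i(\alpha)}\in K_{i(\alpha)}\}.$$

Comparing lineality spaces shows that $\pi_\alpha$ and $x\mapsto x_{i(\alpha)}$ have the same kernel. Thus the indices $i(\alpha)$ are distinct, and the two maps differ by an isomorphism taking $C_\alpha$ onto $K_{i(\alpha)}$.

Let $I$ be the set of these indices. Projection onto $\prod_{i\in I}V_i$ is then bijective on $L$ and takes $C$ onto $\prod_{i\in I}K_i$. The components of its inverse are the required maps $\Phi_{ji}$. □

For products of second-order cones, the hypothesis can always be arranged. First restrict to the span of the smallest face of $K$ containing $K\cap L$. Then intersect each factor with the projection of $L$ onto it. By repeated use of [8, Theorem 1], the new factors are second-order cones, where $\mathcal Q^2$ counts as two half-lines. The cone $K\cap L$ is unchanged.

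With $k$ such factors, condition (7) can be tested by $k$ semidefinite feasibility problems of polynomial size. Visit each factor $j$ once, and delete it if $x_j=\sum_i\Phi_{ji}x_i$ holds on $L$ for some maps with $\Phi_{ji}K_i\subseteq K_j$, summing over the other remaining factors. Such maps between second-order cones have a semidefinite description of polynomial size [12]. Each deletion preserves the hypothesis and, up to isomorphism, the intersection. Representability holds exactly when the final subspace is the whole remaining space. Indeed, if (7) holds at the end, any factor outside $I$ would have been deleted at its visit.

In the presence of a semidefinite factor, the general problem is hard. The reduction below combines Proposition 4 with the known hardness of testing whether a ball lies in a spectrahedron [3], using the Motzkin–Straus theorem as in [17].

**Theorem 3.** *For $K=\mathcal Q^m\times\mathcal S^r_+$ and a rational subspace $L$, with $m$ and $r$ part of the input, it is co-NP-hard to distinguish $\varepsilon(K\cap L)=0$ from $\varepsilon(K\cap L)=\infty$. In particular, representability in* (P) *and in* (D) *are both co-NP-hard to decide.*

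*Proof.* Take a graph with $r$ vertices, nonempty edge set $E$ and clique number $\omega$, and an integer $2\le\kappa\le r$. Put $M(u)=\sum_{ij\in E}u_{ij}(E_{ij}+E_{ji})$. The maximum of $\sum_{ij\in E}x_ix_j$ on the standard simplex is $\frac12(1-1/\omega)$ [15]. Therefore

$$\max_{\|u\|\le1}\lambda_{\max}(M(u))=\max_{\|v\|=1}2\Big(\sum_{ij\in E}v_i^2v_j^2\Big)^{1/2}=\sqrt{2-2/\omega}.$$

Choose a rational $\rho>0$ of polynomial size with $2-2/\kappa\le\rho^2<2-2/(\kappa+1)$. Let $m=|E|+2$, and let $L$ be the graph of the map $(t,s,u)\mapsto\rho t\mathrm I-M(u)$. Then $K\cap L$ is isomorphic to

$$C=\{(t,s,u)\in\mathcal Q^m:\rho t\mathrm I\succeq M(u)\}.$$

If $\omega\le\kappa$, then $C=\mathcal Q^m$ has excess zero.

If $\omega>\kappa$, some unit vector $\xi_0$ has $(1,\xi_0)\notin C$. The points $(1,-\xi)$ with $\|\xi\|=1$ lie in $C^*$. They form a sheet, because $(1,\xi)\in C$ for all unit vectors $\xi$ near $(s,u)=(1,0)$. But $(1,-\xi_0)$ vanishes on $\mathcal Q^m$ only along the ray through $(1,\xi_0)$, so it lies in $\operatorname{int}C^*$. By Proposition 4-(1), there is no cover. □

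## 7. Final comments

One spectral decomposition decides whether a single subspace reduction step can be carried out within the symmetric cones. Apart from three small cases, the usable steps expose a face, cut one second-order cone, or eliminate a scalar variable whose nonnegativity is implied. Removing the size restriction in (P) adds the split and rank-two normals, and nothing else.

These conclusions concern linear changes of variables as in Definition 1. They do not restrict extended formulations with additional equations, such as the exact second-order cone dual of [13]. Two questions are not settled here: the exact excess when it is finite, exceeds one, and $z$ involves factors other than real semidefinite cones; and a characterization in (P) for subspaces of higher codimension in products of second-order cones.
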